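# A square-root gap for the semidefinite relaxation of worst-case unmet demand in relief networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Relief network design; Moment ambiguity; Copositive programming; Relaxation gap

## Abstract

Relief stock can be planned from the mean and covariance of demand through an exact copositive model, but what is solved in practice is a semidefinite relaxation of that model. We ask how much the relaxation can overstate the worst-case expected unmet demand of a given plan. We construct sparse networks with $\nu$ nodes on which it does so by a factor $\Omega(\sqrt{\nu}/\log\nu)$. Conversely, on every network and for every covariance matrix, the relaxed value is at most $O(\sqrt{\nu}\log^{7/2}\nu)$ times the worst case over demands of unrestricted sign. The exponent $1/2$ is therefore exact among instances where non-negativity of demand changes the worst case by at most a factor of two. Without such a condition, the ratio is unbounded on six nodes. For integer mean demands and stocks, we also give a stronger polynomial-size relaxation whose exact exponent, in the same sense, is $1/3$.

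## 1. Introduction

Relief agencies place supplies before a disaster, when little is known about demand beyond its first two moments. Zhang and Chen (2023) model this decision on a bipartite network of warehouses and affected areas. They prove that the worst-case expected unmet demand of a plan is NP-hard to compute, and they express it exactly by a copositive program. To solve the program, they replace the copositive cone with sums of positive semidefinite and non-negative matrices.

The replacement performs well in their experiments, but it comes with no guarantee. They name two sources of difficulty: demand is non-negative, and the allocation adapts to demand. We measure what each source costs the relaxation.

Let $\nu$ be the number of nodes. Let $L$ be the worst-case expected unmet demand, and let $L_{\mathbb R}\ge L$ be the same quantity when demand may take either sign. Call an instance *support-insensitive* if $L\ge L_{\mathbb R}/2$. Our contributions are as follows.

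1. We construct sparse support-insensitive instances on which the relaxation overstates $L$ by a factor $\Omega(\sqrt\nu/\log\nu)$ (Proposition 2).
2. We prove that the relaxed value never exceeds $O(\sqrt\nu\log^{7/2}\nu)\,L_{\mathbb R}$ (Proposition 1). Among support-insensitive instances, our construction is thus the worst possible up to logarithms.
3. We show that, for general instances, no function of $\nu$ bounds the ratio to $L$ (Proposition 3).
4. For integer mean demands and stocks, we lower the exponent in item 2 to $1/3$ with a stronger relaxation, and we give matching instances (Proposition 4).
5. With capacitated warehouses and zero holding costs, we show that the relaxation can select a design costing $\Omega(\sqrt\nu/\log\nu)$ times the optimum (Proposition 5).

Section 2 reviews related work. Section 3 presents the model and the guarantee, and Section 4 constructs the gap instances. Section 5 gives two extensions, and Section 6 concludes. The proofs are in the Appendix.

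**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{sd}$ for standard deviation. The letter $C$ denotes a positive absolute constant that may change from line to line.

## 2. Literature review

### 2.1. Network design with moment information

Two-stage problems with known mean and covariance of the right-hand side are NP-hard in general (Bertsimas et al., 2010). Building on Burer (2009), Natarajan et al. (2011) gave exact completely positive formulations of moment bounds and proposed their doubly non-negative relaxation. Yan et al. (2018) used this approach to design sparse structures, and Zhang and Chen (2023) used it for relief networks. These works are the closest to ours.

Exact semidefinite formulations are known under structural assumptions (Natarajan & Teo, 2017; Padmanabhan et al., 2021). For related models, the accuracy of the relaxation has been examined numerically (Hanasusanto & Kuhn, 2018; Unluturk et al., 2026). We know of no earlier ratio guarantee, and no earlier growing gap, for unmet demand on general networks with arbitrary covariance.

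### 2.2. Guarantees for semidefinite relaxations

For maximizing a convex quadratic form, semidefinite relaxations lose a constant factor over the cube (Nesterov, 1998). They lose a logarithmic factor over intersections of concentric ellipsoids (Nemirovski et al., 1999). Both results use central symmetry, which the minimum-cut polytope of a relief network lacks. Our Lemma 2 adapts the Gaussian argument of the latter paper. Cube-root guarantees are known for label cover (Charikar et al., 2011), and polynomial gaps are known for indefinite quadratic programs with a ratio objective (Bhaskara et al., 2012).

Our upper bound uses sparse spanners (Althöfer et al., 1993) and routing through the centres of random partitions (Bartal, 1996). It also borrows the idea of splitting a Gaussian field into pieces with a finite range of dependence (see Bauerschmidt, 2013). Our lower bound uses random sign vectors to separate a vector solution from true distributions, as is done for Bell inequalities (Junge & Palazuelos, 2011). The new ingredients are the energy bound for directed cuts in Lemma 3 and the network of Section 4.1.

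## 3. Worst-case unmet demand and its relaxation

### 3.1. The model

There are $m$ warehouses, $n$ demand nodes and a set $\mathcal E$ of roads, and $\nu=m+n$. Fix stocks $y\in\mathbb R^m_+$. By max-flow min-cut duality, the unmet demand at $d\ge0$ is

$$g(y,d)=\max_{x=(u,v)\in\mathcal L}\; d^\top v-y^\top u,\qquad \mathcal L=\{(u,v)\in\{0,1\}^{m+n}: u_i\ge v_j\ \ \forall (i,j)\in\mathcal E\}.$$

This formula defines $g$ for all $d\in\mathbb R^n$. Let $\mathcal F(\mu,\Sigma)$ be the set of laws on $\mathbb R^n_+$ with mean $\mu$ and second moment matrix $\Sigma$. We assume throughout that it is nonempty. Then

$$L=\sup_{\mathbb P\in\mathcal F(\mu,\Sigma)}\mathbb E_{\mathbb P}[g(y,\tilde d)],$$

and $L_{\mathbb R}$ is the supremum over all laws on $\mathbb R^n$ with these moments.

### 3.2. The semidefinite relaxation

Let $\ell_1,\dots,\ell_N$, with $N=2\nu+|\mathcal E|$, be the *slacks*

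$$u_i,\quad 1-u_i,\quad v_j,\quad 1-v_j,\quad u_i-v_j\ \ \text{for }(i,j)\in\mathcal E .$$

The convex hull of $\mathcal L$ is $P=\{x:\ell_k(x)\ge0\ \forall k\}$.

Define $L_{\rm SDP}$ as the maximum of $\mathbb E[\tilde d^\top\tilde v-y^\top\tilde u]$ over square-integrable random vectors $(\tilde d,\tilde x)\in\mathbb R^n\times\mathbb R^\nu$ that satisfy

$$\mathbb E\tilde d=\mu,\qquad \mathbb E[\tilde d\tilde d^\top]=\Sigma, \tag{1}$$

$$\mathbb E[\ell_k\ell_l]\ge0,\qquad \mathbb E[\ell_k^2]=\mathbb E[\ell_k]\qquad\forall k,l, \tag{2}$$

$$\mathbb E[\tilde d_j\ell_k]\ge0\qquad\forall j,k. \tag{3}$$

Inside an expectation, functions of $x$ are evaluated at $\tilde x$. The vector $\tilde x$ need not lie in $P$, and $\tilde d$ need not be non-negative. Taking $\tilde x$ to be a maximizer in $g(y,\tilde d)$ shows that $L\le L_{\rm SDP}$.

This is the second-stage value in the relaxed model of Zhang and Chen (2023). Indeed, the conic dual of their program asks for a positive semidefinite, entrywise non-negative moment matrix of $(1,d,\ell)$. Every such matrix is realized by a Gaussian vector. The dual's equality constraints are (1), the equalities in (2), and the requirement that the linear relations among slacks hold almost surely. There is no duality gap, since their minimization is strictly feasible: in their notation, take $\Xi=I$, $\theta=\mathbf 1$, $\alpha=\beta=0$, $\xi=0$ and $\tau$ large.

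### 3.3. A guarantee for every network

**Proposition 1** (*Square-root guarantee*). *For every network, every $y\ge0$ and all moments with $\mathcal F(\mu,\Sigma)\neq\emptyset$,*

$$L\le L_{\rm SDP}\le C\sqrt\nu\,\log^{7/2}\nu\cdot L_{\mathbb R}.$$

*In particular, $L_{\rm SDP}\le C\sqrt\nu\log^{7/2}\nu\cdot L$ on support-insensitive instances.*

The factor does not depend on the number of roads, the magnitude of the data or the conditioning of the covariance matrix.

## 4. Gap instances

### 4.1. Network and demand

Fix an integer $T\ge2$ and $M\in\{1,T\}$. Put $J=T^2$ and $D=MT$, so that $D\le J$.

**Demand nodes.** There are $J$ *corridors*. Each is an ordered row of nodes, consisting of $T+1$ *separators* with a *block* of $2M$ nodes between each two consecutive separators. Each block is divided into $M$ consecutive *pairs*. A corridor therefore has $D$ pairs.

**Warehouses.** A *link* $j\to j'$ is a warehouse that serves $j$ and $j'$, and we call $j$ its *owner*. The network has four kinds of warehouse.

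- A *light link*, with stock $M$, goes from each node of a block to the next node of that block.
- A *heavy link*, with stock $(JD)^2$, goes from each separator to each node of the next block, and from each node of a block to the next separator.
- Each node owns a *private warehouse* that serves only that node. Its stock is a large integer $\lambda\ge24$.
- One *hub*, indexed by $0$, has stock $J$, serves all nodes and has no owner.

Thus $\nu=\Theta(MT^3)$ and $|\mathcal E|=O(\nu)$.

**Moments.** The mean $\mu_j$ is the total stock owned by $j$. To each pair $b$, assign a unit vector $\xi_b\in\mathbb R^r$, with $r\le CJ\log T$, such that

$$|\xi_b^\top\xi_{b'}|\le\frac1T\quad(b\ne b'),\qquad \Big\|\sum_b\sigma_b\xi_b\Big\|^2\le2\Big\lceil \frac sJ\Big\rceil\|\sigma\|^2\quad\text{if $\sigma$ has $s$ nonzero entries}. \tag{4}$$

Appendix A.3 shows that such vectors exist. Let $B$ be the $n\times r$ matrix with rows $\xi_b^\top$ and $-\xi_b^\top$ at the two nodes of pair $b$, and zero rows at separators. The covariance matrix is

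$$\Sigma-\mu\mu^\top=\beta^2BB^\top+n^{-2}I,\qquad \beta^2=1152/D .$$

### 4.2. The size of the gap

**Proposition 2** (*Square-root gap*). *For sufficiently large $\lambda$, the instance is support-insensitive, its moment matrix lies in the interior of the completely positive cone, and*

$$L_{\rm SDP}\ge J,\qquad 0<L\le L_{\mathbb R}\le \frac{CJ\log T}{D}.$$

*For $M=T$, this gives $L=O(\log\nu)$ and $L_{\rm SDP}=\Omega(\sqrt\nu)$.*

The interior condition is the one under which the copositive reformulation is exact. The whole gap is therefore caused by the relaxation.

The construction works as follows. The relaxation treats each corridor correctly, but it aligns different corridors more closely than any true law on cuts can. Only the constraints $\mathbb E[\ell_k\ell_l]\ge0$ limit this alignment. The most restrictive of them involve two light links. They can be met by adding a rare event in which all light links are cut together. This event creates no shortage, and it is too rare to cost much.

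### 4.3. When non-negativity matters

The last statement of Proposition 1 fails without a condition on the support.

**Proposition 3** (*Unbounded ratio*). *On a fixed network with two warehouses of unit stock and four demand nodes, there are moments with $L=0<L_{\rm SDP}$. For every $K$, there are also moments in the interior of the completely positive cone with $L_{\rm SDP}>KL$.*

## 5. Extensions

### 5.1. A stratified relaxation

The rare event above lets very expensive cuts satisfy constraints on behalf of cheap ones. Separating cuts by cost prevents this.

Suppose that $\mu$ and $y$ are integral, and let

$$\varphi(x)=g(y,\mu)-\mu^\top v+y^\top u .$$

On $\mathcal L$, this function takes integer values between $0$ and $\Phi=\mathbf 1^\top\mu+\mathbf 1^\top y$. Introduce a random label $\tilde t\in\{0,1,2,4,\dots\}\cap[0,\Phi]$. Keep (1). Conditionally on each label $t$ of positive probability, impose (2), (3) and

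$$\mathbb E[(\varphi-t)(2t-\varphi)\mid\tilde t=t]\ge0. \tag{5}$$

Call the resulting value $L_{\rm STR}$. It is computed by a semidefinite program with one moment matrix per label, hence with $O(\log(2+\Phi))$ matrices. The strata depend on $y$, so this program evaluates a given plan.

**Proposition 4** (*Cube-root exponent*). *For every network with integral $\mu$ and $y$,*

$$L\le L_{\rm STR}\le L_{\rm SDP},\qquad L_{\rm STR}\le C\nu^{1/3}\log^{8/3}\nu\cdot L_{\mathbb R}.$$

*The support-insensitive instances of Proposition 2 with $M=1$ satisfy $L_{\rm STR}\ge \nu^{1/3}L_{\mathbb R}/(C\log\nu)$.*

### 5.2. Capacitated warehouses

The capacitated model of Zhang and Chen (2023, Section 5.2) minimizes setup cost plus holding cost plus $L$, with stocks limited by the capacities of open warehouses. We take its risk weight to be one. Prohibitive setup costs can restrict each location to one warehouse type, so each location may have its own capacity.

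**Proposition 5** (*Costly designs*). *For arbitrarily large $\nu$, there are capacitated instances with zero holding costs whose optimal cost is $O(\log\nu)$, while every optimal design of the relaxed model has true cost $\Omega(\sqrt\nu)$.*

## 6. Conclusion

We determined, up to logarithms, the worst-case accuracy of the semidefinite relaxation for unmet demand on support-insensitive instances. The loss is $\sqrt\nu$. For integral means and stocks, stratifying cuts by cost reduces it to $\nu^{1/3}$. When non-negativity of demand matters, the standard relaxation has no guarantee in terms of network size.

Our lower bounds concern these two relaxations and do not rule out better algorithms. The instances use some negative correlations, and we do not know the gap when all correlations are positive. We also prove no gap for the total cost of the uncapacitated design problem.

## Appendix A. Proofs

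### A.1. Three estimates for cuts

Let $V$ consist of the warehouses, the demand nodes and two further vertices $\bot$ and $\top$. Extend each $x$ by $x_\bot=0$ and $x_\top=1$. Every slack then has the form $\ell_k(z)=z_b-z_a$, and we regard $k=(a,b)$ as an arc on $V$. The underlying undirected graph is connected.

Every affine function of $x$ extends uniquely to a linear function on $\mathbb R^V$ that vanishes on constant vectors. The constant function $1$ extends to $e(z)=z_\top-z_\bot$. Call $w\in\mathbb R^V$ *monotone* if $\ell_k(w)\ge0$ for all $k$.

Throughout this subsection, $A$ is a vector-valued affine function, $F$ is a scalar affine function, and

$$\|A(x)\|^2\le F(x)\qquad\forall x\in\mathcal L. \tag{6}$$

By convexity, (6) holds on $P$. A monotone $w$ equals $w_\bot\mathbf 1+e(w)x$ for some $x\in P$. Hence

$$F(w)\ge0,\qquad\|A(w)\|^2\le e(w)F(w)\qquad\text{for monotone }w. \tag{7}$$

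We use two known facts.

**Lemma 1** (*Althöfer et al., 1993; Bartal, 1996*).

*(a) A connected graph on $h\ge2$ vertices with positive edge lengths has a spanning subgraph with $O(h)$ edges in which distances grow by a factor $O(\log h)$.*

*(b) For a metric $\rho$ on $h\ge2$ points and $\Delta>0$, some random partition into cells of diameter at most $\Delta$ separates each pair $a,b$ with probability $O(\log h)\rho(a,b)/\Delta$.*

**Lemma 2** (*Domination*). *Let $w$ be monotone. Let $Z\in\mathbb R^V$ be a centred Gaussian vector with $\operatorname{sd}(\ell_k(Z))\le\ell_k(w)$ for all $k$. Then $\mathbb E\|A(Z)\|^2\le C\log\nu\cdot e(w)F(w)$.*

*Proof.* Let $\Theta=\max_k|\ell_k(Z)|/\ell_k(w)$, with $0/0=0$. This is a maximum of $N$ absolute values of Gaussians with variance at most one, so $\mathbb E\Theta^2\le C\log\nu$. Both vectors $\Theta w\pm Z$ are monotone. By (7) and Cauchy–Schwarz,

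$$2\|A(Z)\|\le\sum_\pm\sqrt{e(\Theta w\pm Z)F(\Theta w\pm Z)}\le2\Theta\sqrt{e(w)F(w)}.\qquad\square$$

**Lemma 3** (*Low-energy representation*). *Let $p\in P$ satisfy $\pi_k:=\ell_k(p)>0$ for all $k$. There are a set $\mathcal H$ of at most $C\nu$ arcs and vectors $A_k$ such that*

$$A=\sum_{k\in\mathcal H}A_k\ell_k,\qquad\sum_{k\in\mathcal H}\pi_k\|A_k\|^2\le C\log^7\nu\cdot F(p).$$

*Proof.* **Step 1: the representation.** Give arc $k$ length $\pi_k$ and ignore directions. Let $\mathcal H$ be the subgraph from Lemma 1(a), and let $\rho$ be its shortest-path metric. Note that $\rho(a,b)\ge|p_a-p_b|$.

For each integer $i$, Lemma 1(b) gives a random partition with cells of diameter at most $2^i$. It separates the ends of any arc $k$ with probability at most $\alpha\pi_k/2^i$, where $\alpha=C\log^2\nu\ge1$.

Put $\eta=1/(2\alpha N)$. Condition on the event that no arc with $\pi_k\le\eta2^i$ is separated. This event has probability at least $1/2$, so the other separation probabilities at most double. Draw the conditioned partitions independently.

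Fix an order on $V$, and let $c_i(a)$ be the first vertex in the cell of $a$. For all sufficiently small $i$, we have $c_i(a)=a$. For all sufficiently large $i$, there is only one cell. Sums over $i$ below run over the finite range in between.

Fix a shortest path in $\mathcal H$ for each ordered pair of vertices. Define $R_{ik}\in\mathbb R^V$ by letting its $a$-th entry be the expected signed number of traversals of arc $k$ by the path from $c_{i+1}(a)$ to $c_i(a)$. Telescoping shows that $z-\sum_{i,k}\ell_k(z)R_{ik}$ is a constant vector for every $z$. Therefore $A=\sum_{k\in\mathcal H}A_k\ell_k$ with

$$A_k=\sum_iA(R_{ik}).$$

**Step 2: separating the scales.** Paths at level $i$ have length at most $3\cdot2^i$. Thus $R_{ik}=0$ unless $\pi_k\le3\cdot2^i$. Put $\omega_{ik}=\pi_k+2^i/N$. Then

$$\sum_{i:\,\pi_k\le 3\cdot2^i}\pi_k/\omega_{ik}\le C\log\nu.$$

Let $\chi_k$ be independent standard Gaussians, and set $Z_i=\sum_k\sqrt{\omega_{ik}}\,\chi_kR_{ik}$. Cauchy–Schwarz gives

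$$\sum_k\pi_k\|A_k\|^2\le C\log\nu\sum_{i,k}\omega_{ik}\|A(R_{ik})\|^2=C\log\nu\sum_i\mathbb E\|A(Z_i)\|^2. \tag{8}$$

Fix $i$, and write $\Delta=2^i$ and $Z=Z_i$. Every path at this level has total $\omega$-weight at most $4\Delta$. The paths of $a$ and $b$ coincide unless one of the partitions at levels $i$ and $i+1$ separates them. Averaging over the partitions with Minkowski's inequality gives (i) and (ii) below. The path of $a$ stays within distance $4\Delta$ of $a$, which gives (iii).

- (i) $\operatorname{sd}(Z_a)\le2\sqrt\Delta$ for each $a\in V$.
- (ii) $\operatorname{sd}(\ell_k(Z))\le4\sqrt\Delta\min\{1,3\alpha\pi_k/\Delta\}$, and $\ell_k(Z)=0$ if $\pi_k\le\eta\Delta$.
- (iii) $Z_a$ involves only those $\chi_k$ whose arcs have both ends within distance $4\Delta$ of $a$.

**Step 3: a dominating monotone vector.** Sort the distinct coordinates of $p$, and consider the at most $N$ gaps between consecutive values. Replace a gap $q$ by $0$ if $q\le\eta\Delta/(2N)$, and by $\min\{q,\Delta\}$ otherwise. This defines a monotone vector $w=w_i$ with $w_\bot=0$ and

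$$|w_a-w_b|\le|p_a-p_b|\le\rho(a,b).$$

The gaps replaced by zero total at most $\eta\Delta/2$. Hence $\ell_k(w)\ge\frac12\min\{\pi_k,\Delta\}$ whenever $\pi_k>\eta\Delta$. By (ii),

$$\operatorname{sd}(\ell_k(Z))\le24\alpha\Delta^{-1/2}\ell_k(w)\qquad\forall k. \tag{9}$$

Over all levels, a gap $q$ contributes at most

$$\sum_{i:\,2^i<2Nq/\eta}\min\{q,2^i\}\le Cq\log\nu.$$

So $(C\log\nu)\,p-\sum_iw_i$ is monotone, and (7) gives

$$\sum_iF(w_i)\le C\log\nu\cdot F(p). \tag{10}$$

**Step 4: localization.** For $s\in\mathbb Z$, define

$$\phi_s(a)=\max\{0,\,1-|w_a/\Delta-s|\},\qquad Z^s_a=\phi_s(a)Z_a.$$

Let $w^s$ be $w$ with its coordinates clipped to $[(s-1)\Delta,(s+1)\Delta]$. Then $Z=\sum_sZ^s$. Each $w^s$ is monotone with $e(w^s)\le2\Delta$. Also $\sum_s\ell_k(w^s)=2\ell_k(w)$ for all $k$, so $\sum_sF(w^s)=2F(w)$.

For an arc $k=(a,b)$, property (i) gives

$$\operatorname{sd}(\ell_k(Z^s))\le\min\{\phi_s(a),\phi_s(b)\}\operatorname{sd}(\ell_k(Z))+2\sqrt\Delta\,|\phi_s(b)-\phi_s(a)|.$$

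If the minimum is positive, then $\ell_k(w)=\ell_k(w^s)$. In all cases, $|\phi_s(b)-\phi_s(a)|\le\ell_k(w^s)/\Delta$. By (9), the right side is therefore at most $26\alpha\Delta^{-1/2}\ell_k(w^s)$. Lemma 2 yields

$$\mathbb E\|A(Z^s)\|^2\le C\log^5\nu\cdot F(w^s).$$

If $|s-s'|\ge11$, the supports of $\phi_s$ and $\phi_{s'}$ are more than $8\Delta$ apart in $\rho$. By (iii), the centred vectors $Z^s$ and $Z^{s'}$ are then independent. Grouping $s$ by residue modulo $11$ gives

$$\mathbb E\|A(Z_i)\|^2\le11\sum_s\mathbb E\|A(Z^s)\|^2\le C\log^5\nu\cdot F(w_i).$$

Combining this with (8) and (10) proves the lemma. $\square$

**Lemma 4** (*Trace bounds*). *Let $\tilde x$ satisfy (2), and put $S=\mathbb E[AA^\top]$. Then*

$$\operatorname{tr}S\le C\sqrt\nu\log^{7/2}\nu\cdot\mathbb EF, \tag{11}$$

$$\operatorname{tr}S\le C\big(\nu\log^8\nu\cdot\mathbb EF\cdot\mathbb E[F^2]\big)^{1/3}. \tag{12}$$

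*Proof.* By (2), $p=\mathbb E\tilde x$ lies in $P$. We may assume that all $\pi_k=\ell_k(p)$ are positive: mix the law of $\tilde x$ with the uniform law on $\mathcal L$, and let the mixing weight tend to zero. If $F(p)=0$, then $F$ and $A$ vanish identically. So assume $F(p)>0$, and take the representation from Lemma 3.

By Farkas' lemma, $F$ and $1-\ell_k$ are non-negative combinations of slacks. Hence (2) gives

$$0\le\pi'_k:=\mathbb E[F\ell_k]\le\mathbb EF.$$

Also by (2), the vector $\mathbb E[\ell_k\tilde x]\in\mathbb R^V$ is monotone. Applying (7) to it gives

$$\|\mathbb E[\ell_kA]\|^2\le\pi_k\pi'_k. \tag{13}$$

Consequently,

$$\operatorname{tr}S=\sum_{k\in\mathcal H}A_k^\top\mathbb E[\ell_kA]\le\Big(\sum_{k\in\mathcal H}\pi_k\|A_k\|^2\Big)^{1/2}\big(|\mathcal H|\,\mathbb EF\big)^{1/2},$$

which proves (11).

For (12), consider the operator $\theta\mapsto\theta^\top A(\tilde x)$ into $L^2$. Its nuclear norm is $\operatorname{tr}S^{1/2}$. Since $\mathbb E[\ell_k^2]=\pi_k$, it is a sum of rank-one operators with norms $\sqrt{\pi_k}\|A_k\|$, for $k\in\mathcal H$. Thus

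$$(\operatorname{tr}S^{1/2})^2\le C\nu\log^7\nu\cdot\mathbb EF. \tag{14}$$

Next, let $\chi$ be a standard Gaussian vector and put $Z=\mathbb E[\tilde xA^\top]\chi$, so that $A(Z)=S\chi$. With $h=\sqrt{\mathbb EF}$, define

$$w=\tfrac12\big(hp+\mathbb E[F\tilde x]/h\big).$$

By (13), $\operatorname{sd}(\ell_k(Z))\le\sqrt{\pi_k\pi'_k}\le\ell_k(w)$. Moreover,

$$e(w)F(w)=\tfrac12\big((\mathbb EF)^2+\mathbb E[F^2]\big)\le\mathbb E[F^2].$$

Lemma 2 gives $\operatorname{tr}S^2\le C\log\nu\cdot\mathbb E[F^2]$. Together with (14) and Hölder's inequality $(\operatorname{tr}S)^3\le(\operatorname{tr}S^{1/2})^2\operatorname{tr}S^2$, this proves (12). $\square$

### A.2. Proof of Proposition 1

If the covariance is zero, all three values equal $g(y,\mu)$. Otherwise, write $\Sigma-\mu\mu^\top=WW^\top$ with $W$ of full column rank. Condition (1) says that $\tilde d=\mu+W\zeta$, where $\mathbb E\zeta=0$ and $\mathbb E[\zeta\zeta^\top]=I$.

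Strong duality holds for a moment problem whose prescribed moments are interior to the set of attainable moments (Isii, 1962). This is the case for $(0,I)$. So $L_{\mathbb R}$ is the infimum of $\tau+\operatorname{tr}Q$ subject to

$$\tau+b^\top\zeta+\zeta^\top Q\zeta\ge g(y,\mu+W\zeta)\qquad\forall\zeta.$$

Feasibility forces $\tau\ge g(y,\mu)\ge0$ and $Q\succeq0$. We may restrict to $Q\succ0$ without changing the infimum. Minimizing over $\zeta$ for each $x\in\mathcal L$ shows that (6) holds with

$$A(x)=\tfrac12Q^{-1/2}(W^\top v-b),\qquad F(x)=\tau-\mu^\top v+y^\top u. \tag{15}$$

Suppose that a feasible $(\tilde d,\tilde x)$ satisfies $\mathbb E\|A\|^2\le K\,\mathbb EF$ with $K\ge1$. Its objective value is

$$\tau-\mathbb EF+2\mathbb E[\zeta^\top Q^{1/2}A]\le\tau-\mathbb EF+K\operatorname{tr}Q+\frac{\mathbb E\|A\|^2}{K}\le K(\tau+\operatorname{tr}Q). \tag{16}$$

By (11), we can take $K=C\sqrt\nu\log^{7/2}\nu$. Taking the infimum over $(\tau,b,Q)$ completes the proof. $\square$

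### A.3. Proof of Proposition 2

**Step 1: the vectors.** Let $r=\lceil CJ\log T\rceil$ with $C$ large. Draw the $JD\le T^4$ vectors independently and uniformly from $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality, each inner product violates (4) with probability at most $2e^{-r/(2T^2)}$.

By the restricted isometry theorem (Baraniuk et al., 2008, Theorem 5.2), if $r\ge CJ\log D$, then with probability at least $1-2e^{-\Omega(r)}$,

$$\Big\|\sum_b\sigma_b\xi_b\Big\|^2\le2\|\sigma\|^2\quad\text{for all $\sigma$ with at most $J$ nonzero entries.}$$

Splitting a general support into $\lceil s/J\rceil$ parts gives the second half of (4). Both halves therefore hold with positive probability.

**Step 2: the true value is small.** Let $o(i)$ be the owner of warehouse $i$. By the choice of $\mu$,

$$y^\top u-\mu^\top v=Ju_0+\sum_{i\ne0}y_i\,(u_i-v_{o(i)}).$$

Every term is non-negative on $\mathcal L$. Hence $g(y,\mu)=0$, and this expression equals $\varphi(x)$. We claim that

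$$\|B^\top v\|^2\le12\,\varphi(x)\qquad\forall x\in\mathcal L. \tag{17}$$

Write $B^\top v=\sum_b\sigma_b\xi_b$ with $\sigma_b\in\{0,\pm1\}$. Call a link $j\to j'$ *violated* if $v_j=0$ and $v_{j'}=1$. A violated link contributes its stock to $\varphi$. The claim is clear if $v=0$. It is also clear if a heavy link is violated, because $\|B^\top v\|\le JD$.

In the remaining case, $u_0=1$. Along each corridor the separator values are non-increasing, and the values in each block lie between those of its two separators. So at most one block per corridor is non-constant.

Let corridor $c$ have $k_c$ violated light links and $s_c$ nonzero coefficients $\sigma_b$. Its non-constant block changes value at most $2k_c+1$ times. Thus $s_c\le\min\{M,2k_c+1\}$, which implies $s_c^2\le1+3Mk_c$. With $s=\sum_cs_c$, property (4) gives

$$\|B^\top v\|^2\le2s+\frac{2s^2}J\le4\sum_cs_c^2\le4J+12M\sum_ck_c\le12\,\varphi(x).$$

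This proves (17).

Now let $\tilde d$ have the prescribed moments. Put $\Gamma=[\beta B,\ n^{-1}I]$ and $(\zeta,\zeta')=\Gamma^{+}(\tilde d-\mu)$, where $\Gamma^+$ is the pseudoinverse. Then $\tilde d=\mu+\beta B\zeta+\zeta'/n$, and $(\zeta,\zeta')$ is centred with covariance $\Gamma^+\Gamma\preceq I$. By (17),

$$g(y,\tilde d)\le\max_{h\ge0}\Big(\beta\|\zeta\|h-\frac{h^2}{12}\Big)+\frac{\|\zeta'\|_1}n=3\beta^2\|\zeta\|^2+\frac{\|\zeta'\|_1}{n}.$$

Hence $L_{\mathbb R}\le3\beta^2r+1\le CJ\log T/D$.

**Step 3: a true law on cuts.** We define a random $x^\circ\in\mathcal L$. Independently in each corridor, choose a break point, and set $v=1$ before it and $v=0$ after it. With probability $1/3$ each, the break point is uniform among

- the two ends of the corridor;
- the $2T$ positions between a separator and a block;
- the $T(2M-1)$ positions inside blocks.

Set $u_0=1$, and set $u_i=v_{o(i)}$ for $i\neq0$. Finally, on an independent *rare event* of probability $\epsilon$, reset $u_i=1$ for every light link. Take $\epsilon=1/(DT)$ if $M=T$, and $\epsilon=0$ if $M=1$. There are at most $2JD$ light links, so

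$$\mathbb E\varphi(x^\circ)\le J+2\epsilon MJD\le3J. \tag{18}$$

Every break point has probability at least $1/(6D)$. Let $a$ be a vector supported on one corridor, with partial sums $S_0=0,S_1,S_2,\dots$, and let $\bar S=\mathbb E[a^\top v^\circ]$. Then

$$\|a\|^2\le4\sum_j(S_j-\bar S)^2\le24D\operatorname{Var}(a^\top v^\circ).$$

Since the corridors are independent, $\operatorname{Cov}(v^\circ)\succeq I/(24D)$.

Let $U$ be the linear map sending $v$ to $(u,v)$ with $u_0=0$ and $u_i=v_{o(i)}$ for $i\ne0$. Conditioning on whether the rare event occurs gives

$$\operatorname{Cov}(x^\circ)\succeq(1-\epsilon)\,U\operatorname{Cov}(v^\circ)\,U^\top\succeq\frac{UU^\top}{48D}. \tag{19}$$

**Step 4: aligning the corridors.** Let $G$ be the block-diagonal part of $BB^\top$, with one block per corridor. Since $D\le J$, property (4) gives $G\preceq4I$. Put $\gamma^2=1/(288D)$, so that $\beta\gamma=2/D$. By (19),

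$$\operatorname{Cov}(x^\circ)-\gamma^2UGU^\top\succeq0.$$

Let $\psi$ be a centred Gaussian vector with this covariance. Let $\zeta$ and $\zeta'$ be standard Gaussian vectors, with all three independent. Define

$$\tilde x=\mathbb Ex^\circ+\psi+\gamma UB\zeta,\qquad\tilde d=\mu+\beta B\zeta+\zeta'/n .$$

Condition (1) holds by construction.

To check (2), let $a_k\in\mathbb R^n$ be the linear part of $v\mapsto\ell_k(Uv)$. Then

$$\mathbb E[\ell_k(\tilde x)\ell_l(\tilde x)]=\mathbb E[\ell_k(x^\circ)\ell_l(x^\circ)]+\gamma^2a_k^\top(BB^\top-G)a_l. \tag{20}$$

We have $a_k=0$ for the slacks $u_0$, $1-u_0$ and $u_i-v_{o(i)}$. Every other $a_k$ is supported on one corridor, and $B^\top a_k$ is a sum of at most two vectors $\pm\xi_b$ from that corridor.

The last term of (20) therefore vanishes unless $a_k$ and $a_l$ are nonzero and belong to different corridors. In particular, the equalities in (2) hold. For different corridors, (4) bounds the absolute value of the last term by

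$$\frac{4\gamma^2}{T}=\frac1{72DT}.$$

It remains to show that the first term on the right of (20) is at least this large.

Call a slack *light* if it is $u_i-v_{j'}$ for a light link $i$ from $j$ to $j'$. Outside the rare event, a light slack equals $1$ with probability at least $1/(6D)$. Every other slack with $a_k\ne0$ equals $1$ with probability at least $1/(6T)$. For a heavy link, use the break point next to its separator. For the remaining slacks, use an end of the corridor. There are now two cases.

- If the two slacks are not both light, or if $M=1$, independence of the corridors bounds the first term below by $\frac12\cdot\frac1{6D}\cdot\frac1{6T}=\frac1{72DT}$.
- If both are light and $M=T$, both equal $1$ when the rare event occurs and $v=0$ on both corridors. This has probability $\epsilon/36=\frac1{36DT}$.

Hence (2) holds.

Condition (3) is immediate when $a_k=0$. Otherwise, since $\lambda\ge24$,

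$$\mathbb E[\tilde d_j\ell_k]=\mu_j\mathbb E\ell_k+\beta\gamma(BB^\top a_k)_j\ge\frac\lambda{6D}-\frac4D\ge0.$$

Finally, $\operatorname{tr}(B^\top B)=2JD$. By (18), the objective value is

$$\beta\gamma\operatorname{tr}(B^\top B)-\mathbb E\varphi(x^\circ)\ge4J-3J=J .$$

**Step 5: the support.** In the maximum defining $g$, each private warehouse may be given $u_i=v_{o(i)}$. So $g$, as a function of $d-\mu$, does not depend on $\lambda$. Neither does $L_{\mathbb R}$. A Gaussian demand shows that $L_{\mathbb R}>0$.

Finitely many expectations can always be matched by a finitely supported law (Richter, 1957). We can therefore choose a finitely supported law for $\tilde d-\mu$ with the prescribed moments and $\mathbb Eg\ge\frac34L_{\mathbb R}$. Mix it with weight $1/4$ of a boundedly supported law that has a density and the same moments. For large $\lambda$, the resulting demand is non-negative. Hence $L\ge\frac9{16}L_{\mathbb R}$.

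A nonzero copositive matrix defines a nonzero polynomial in $d$ that is non-negative on $\mathbb R^n_+$. This polynomial has positive expectation under our law, because part of the law has a density. By duality of the two cones, the moment matrix is interior to the completely positive cone. $\square$

### A.4. Proof of Proposition 3

Warehouse $i\in\{1,2\}$ serves nodes $i$, $3$ and $4$. For $d\ge0$, the cut formula gives

$$g(y,d)\le|d_1+d_2-1|+|d_3+d_4-1|. \tag{21}$$

Take the moments of $d=(a,1-a,b,1-b)$, with $(a,b)$ uniform on $\{0,1\}^2$. They force the right side of (21) to vanish almost surely. Hence $L=0$.

Given $(a,b)$, let $v$ be the indicator of a set chosen uniformly from the following four, and put $u=(v_1,v_2)$:

- the empty set;
- the full set;
- $\{1\}$ if $a=1$, and $\{2\}$ otherwise;
- $\{1,2,3\}$ if $b=1$, and $\{1,2,4\}$ otherwise.

This law satisfies (1)–(3) and has objective value zero. The slacks $u_1-v_1$ and $u_2-v_2$ vanish identically. For every other slack, (3) is strict. For $v_j$ and $1-v_j$, use the full and empty sets. For $u_1-v_3$, use the sets $\{1\}$ and $\{1,2,4\}$. The remaining cases are identical or symmetric.

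The support of $(a,b,v)$ affinely spans $\mathbb R^6$, so its covariance is positive definite. Increase $\operatorname{Cov}(a,v_1)$ by a small $\delta>0$. Realize the new moments by a Gaussian vector, and define $d$ and $u$ by the same formulas. Conditions (1) and (2) are unchanged, and (3) still holds. The objective value becomes $\delta$.

For the second statement, mix this solution with weight $\theta\in(0,1)$ of the solution in which $x=0$ and $d$ is uniform on $[0,1]^4$. The resulting moments are interior, as in Step 5 above. We have $L_{\rm SDP}\ge(1-\theta)\delta$, while (21) gives $L\le2\sqrt\theta$. Let $\theta\to0$. $\square$

### A.5. Proof of Proposition 4

Given a law in $\mathcal F(\mu,\Sigma)$, let $\tilde x$ be a maximizer in $g(y,\tilde d)$. Use label $0$ if $\varphi(\tilde x)=0$. Otherwise, use the largest power of two not exceeding $\varphi(\tilde x)$. This shows that $L\le L_{\rm STR}$. Averaging over labels shows that $L_{\rm STR}\le L_{\rm SDP}$.

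For the upper bound, take $A$ and $F$ from (15), and condition on a label $t$. By (5),

$$\mathbb E[\varphi^2]\le3t\,\mathbb E\varphi-2t^2\le\tfrac98(\mathbb E\varphi)^2.$$

We have $\mathbb E\varphi\ge0$, and $F-\varphi=\tau-g(y,\mu)$ is a non-negative constant. Hence $\mathbb E[F^2]\le\frac98(\mathbb EF)^2$. Now (12) gives

$$\mathbb E\|A\|^2\le C\nu^{1/3}\log^{8/3}\nu\cdot\mathbb EF$$

conditionally on each label, and therefore unconditionally. Inequality (16) yields the stated bound.

For $M=1$, the solution in A.3 has $\varphi(x^\circ)=J$ always. Since $\varphi(Uv)=0$ for all $v$, the variable $\varphi(\tilde x)$ has the same mean and variance as $\varphi(x^\circ)$. So it equals $J$ almost surely, and the solution satisfies (5) with a single label. Thus $L_{\rm STR}\ge J$, whereas $L_{\mathbb R}\le CJ\log T/T$ and $\nu=\Theta(T^3)$. $\square$

### A.6. Proof of Proposition 5

Take the instance of Proposition 2 with $M=T$. Give each warehouse zero setup cost and a capacity equal to its stock. Add a depot that serves all nodes, with setup cost $J/2$ and capacity $\bar y$. Filling the original warehouses and leaving the depot closed has true cost $O(\log T)$.

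Every design without the depot has relaxed cost at least $J$. To see this, use the solution of A.3 with the depot's coordinate fixed at $1$. Lowering other stocks only raises its objective value, because $\mathbb E\tilde u\ge0$.

With the depot open and full,

$$g(y,d)\le\max\{0,\|d\|_1-\bar y\}\le \frac{n\|d\|^2}{4\bar y}.$$

So $L_{\mathbb R}\to0$ as $\bar y\to\infty$. By Proposition 1, the relaxed cost of this design is below $J$ for large $\bar y$. Every optimal design of the relaxed model therefore opens the depot, and its true cost is at least $J/2=\Omega(\sqrt\nu)$. $\square$
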